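# The optimal sample complexity of policy search with a base distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any algorithm can make better use of a base distribution than Policy Search by Dynamic Programming (PSDP). We consider long horizons $T$, $A$ actions, policies that react to one of $d$ observations, and no bound on the number of states. Even if the base distribution is exactly the state distribution of an optimal policy, finding an $\varepsilon$-optimal policy takes $\Theta(AdT^3/\varepsilon^2)$ rollouts, or $\Theta(AdT^4/\varepsilon^2)$ calls to a generative model, in the worst case. PSDP is thus optimal up to a constant factor. We also treat base distributions that cover a good policy within a factor $C\le A^{cT}$, for a small constant $c$, assuming that the policy class contains the greedy policies. Here the optimal number of rollouts is $\Theta(C^2AdT^3/\varepsilon^2)$, again attained by PSDP. With a generative model, the optimal dependence on $C$ drops to linear, up to logarithms.

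## 1 Introduction

Bagnell, Kakade, Ng and Schneider [2] showed that policy search becomes tractable when the learner is told roughly where a good policy goes (see also [6, 7]). Their algorithm, PSDP, treats the $T$ time steps one by one. It needs accuracy $\varepsilon/T$ at each, and so spends on the order of $T^3/\varepsilon^2$ rollouts. This looks wasteful, because each rollout contains up to $T$ decisions and is used to improve only one. If the base distribution under-represents the good policy by a factor $C$, the cost grows by a further $C^2$.

In this paper, we show that no algorithm based on rollouts can avoid these costs. The bounds match up to a constant in all parameters at once. For an exact base distribution, even a generative model does not help. For an inexact one, it saves one factor of $C$ and, up to logarithms, no more. The table gives the resulting worst-case rates, under the assumptions of Section 2 and in the parameter range of Theorem 1.

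| Base distribution | Rollouts | Generative model calls |
|---|---|---|
| Exact | $\Theta(AdT^3/\varepsilon^2)$ | $\Theta(AdT^4/\varepsilon^2)$ |
| Within a factor $C$, complete policy class | $\Theta(C^2AdT^3/\varepsilon^2)$ | $\tilde\Theta(CAdT^4/\varepsilon^2)$ |

Recent lower bounds for this protocol [8, 10] are exponential in the horizon or its square root. They concern incomplete policy classes with inexact base distributions, and do not address the cases in which PSDP succeeds. Lower bounds for tabular MDPs with a reference policy [13] are, in our normalization, linear in $T$ and at most linear in $C$. The strongest comparable horizon dependence that we know of is $T^2/\varepsilon^2$ trajectories. It arises when additive losses are observed only through their sum, as in linear bandits [4] and the offline lower bound of Ren and Xie [11]. Such instances let all time steps be learned in parallel, so reaching $T^3$ requires a different construction.

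## 2 Preliminaries

We use the setting of [2]. An MDP has initial state $s_0$, $A\ge2$ actions and rewards $R(s)\in[0,1]$. The value of a policy is $V_\pi=\frac1T\mathrm E[R(s_0)+\dots+R(s_{T-1})]$, and $\mu_{\pi,t}$ is its state distribution at time $t$. For a class $\Pi$ of maps from states to actions, $\Pi^T$ is the class of sequences $(\pi_0,\dots,\pi_{T-1})$ of its members. Given $\pi_{t+1},\dots,\pi_{T-1}$, let $Q_t(s,a)$ be the expected normalized return from taking $a$ in $s$ at time $t$ and following these policies afterwards.

Each state carries a known observation $o(s)\in[d]$. We write $\Pi_d$ for the class of all maps that depend on $s$ only through $o(s)$.

The learner is given base distributions $\mu_0,\dots,\mu_{T-1}$ and competes with an unknown $\pi_{\rm ref}\in\Pi^T$. We say that $\Pi$ is **complete** if, for every $t$ and all $\pi_{t+1},\dots,\pi_{T-1}\in\Pi$, some member of $\Pi$ is greedy for $Q_t$ throughout the support of $\mu_t$ (cf. [8]). A problem is **$C$-admissible** if $\mu_{\pi_{\rm ref},t}\le C\mu_t$ for all $t$ and, when $C>1$, the class $\Pi$ is complete. Thus $C=1$ means just that the base distribution is exact.

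We consider two kinds of access. In a **rollout**, the learner picks $t$, receives $s\sim\mu_t$, and acts until the horizon, seeing every state. In a **generative model call**, it names any state and action and receives a random next state. A rollout can be simulated with at most $T$ calls.

PSDP chooses $\pi_{T-1},\dots,\pi_0$ in turn, each to maximize $\mathrm E_{s\sim\mu_t}[Q_t(s,\pi_t(s))]$ over $\Pi$. Let $\varepsilon_t\ge 0$ be the error in this maximization. The analysis in [2] rests on the identity

$$V_{\pi_{\rm ref}}-V_\pi=\sum_{t}\mathrm E_{s\sim\mu_{\pi_{\rm ref},t}}\big[Q_t(s,\pi_{{\rm ref},t}(s))-Q_t(s,\pi_t(s))\big].\tag{1}$$

For a $C$-admissible problem it gives

$$V_{\pi_{\rm ref}}-V_\pi\le C\sum_t\varepsilon_t.\tag{2}$$

This is immediate for $C=1$. For $C>1$, bound the bracket by the non-negative quantity $\max_aQ_t(s,a)-Q_t(s,\pi_t(s))$, change measure to $\mu_t$, and use completeness.

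## 3 The Lower Bound

In the following theorem, the learner knows the state space, the rewards and the probabilities $\mu_t(s)$. Only the transitions are unknown. The learner may be randomized and adaptive. It may output any randomized, history-dependent policy, which is then run without further access to the simulator.

**Theorem 1 (Lower bound)** *There is an absolute constant $c>0$ with the following property. Let $T\ge2\cdot10^4$, $A\ge2$, $d\ge1$ and $0<\varepsilon\le1/100$, and let $C$ be an integer with $1\le C\le A^{T/10^4}$. Suppose an algorithm uses at most*

*(a) $\displaystyle c\,\frac{CAdT^4}{\varepsilon^2(1+\lceil\log_AC\rceil)^3}$ generative model calls, or*

*(b) $\displaystyle c\,\frac{C^2AdT^3}{\varepsilon^2}$ rollouts.*

*Then there is a finite $C$-admissible problem with class $\Pi_d$ on which its output $\pi$ satisfies $V_\pi<V_{\pi_{\rm ref}}-\varepsilon$ with probability at least $2/3$. In this problem $\pi_{\rm ref}$ is optimal among all policies, and $\Pi_d$ is complete.*

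To motivate the construction, suppose that there is one correct action at each step, and that a reset to $\mu_t$ supplies a correct prefix. If the loss counts wrong actions, every rollout tests all the steps at once. If the loss is the time remaining after the first wrong action, a rollout tests only a few steps. But then, once a long suffix has been learned, the preceding action has a large effect and is cheap to learn.

We use the second loss, but subtract the progress that the learner can *certify* on the suffix. Certificates are passwords, which become learnable only after the corresponding progress has been made. We arrange them so that a rollout tests only a few passwords of each length.

### 3.1 The loss function

Take a complete ordered 4-ary tree of height $k\ge3$. Let $n=4^k$ and $m=n/8$. A node of height $j$ holds $2^j$ **passwords**, numbered $1,\dots,2^j$. We write $j(i)$ for the height of the node holding password $i$. Passwords are ordered by a pre-order traversal, so those of a node come before those of its descendants.

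The length of password $i$ is $b_i=7(j(i)+1)$, except at the root, where it is $7(k+1)+2^k$. Hence

$$\sum_ib_i\le n+7n\sum_{j\ge0}(j+1)2^{-j}=29n.\tag{3}$$

An **error vector** $e$ has a bit for each password, with $e_i=1$ meaning that $i$ is wrong. For a node $v$ of height $j$, let $U_v(e)$ be $2^j$ times the largest number of a wrong password of $v$, or $0$ if none is wrong. The **cover** $\mathrm{Cov}(v)$ consists of $v$, its later siblings, and the later siblings of its ancestors. Define

$$F(e)=\max_v\sum_{u\in\mathrm{Cov}(v)}U_u(e),\qquad G(e)=\min\{F(e),m\}.$$

Both functions are non-decreasing and vanish at $e=0$. Changing bit $i$ changes them by at most $4^{j(i)}$. A cover has at most four nodes of each height.

### 3.2 A guessing game

Take $d$ copies of the tree and a parameter $D\ge2$. Each password $i$ has an independent secret $\theta_i$, uniform on a set of finite size $K_i$.

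A **query** names a tree, a starting password $i_0$ in it, and a set $E_i$ of possible values of $\theta_i$ for each $i\ge i_0$ in that tree. We require

$$|E_{i_0}|/K_{i_0}\le 1/D,\qquad |E_i|/K_i\le D^{-b_i}\quad(i>i_0).$$

Its error vector has $e_i=0$ for $i<i_0$, and $e_i=1\{\theta_i\notin E_i\}$ otherwise. A query is **full** if $i_0$ is the first password of the tree and also satisfies the second inequality.

The answer is a fresh draw from a distribution $P_{G(e)}$ on a finite set. The family $(P_u)$ may depend on the query. We assume that

$$\mathrm{KL}(P_u\|P_{u'})\le\kappa(u-u')^2,\tag{4}$$

except that for full queries we allow $\kappa D^m$ in place of $\kappa$.

**Lemma 1 (Guessing)** *Suppose a player makes $N\le Dnd/(1200\kappa)$ adaptive queries. It is then given a uniformly random tree and chooses a full query for it. This last query has $G(e)<m$ with probability at most $1/7$.*

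**Proof.** By conditioning on its randomness, we may take the player to be deterministic. For the analysis, we add a helper who makes announcements about $\theta$ between queries. The *history* consists of all answers and announcements.

*The helper.* A password is **hidden** until the helper reveals its secret. At the time of each query, the hidden passwords of a node $v$ of height $j$ will be those numbered $1,\dots,h_v$. Put $\ell_v=2^jh_v$. Initially $h_v=2^j$.

After each answer, the helper looks for a set $J$ of hidden passwords and values $z$ such that

$$q:=\Pr(\theta_J=z\mid\text{history})>\prod_{i\in J}8/K_i.$$

If there is one, it takes $J$ of minimum size and announces whether $\theta_J=z$. If the announcement is yes, we call the passwords in $J$ **found**, and the helper does three things.

1. It reveals all passwords at the nodes holding members of $J$.
2. Working upwards, it reveals the highest-numbered hidden passwords of each internal node $v$ until $h_v\le\lfloor\frac12\sum_uh_u\rfloor$, where $u$ ranges over the children of $v$.
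3. If a root now has $\ell_{\rm root}<n/4$, it declares that tree **lost** and reveals all its passwords.

It repeats this until no such $J$ exists. Every no shrinks the support of the posterior and every yes shrinks the hidden set, so the number of announcements is bounded.

At the time of each query, therefore, $\ell_v\le\sum_u\ell_u$ at each internal node. Moreover, for every set $J$ of hidden passwords and all sets $E_i$,

$$\Pr(\theta_i\in E_i\text{ for all }i\in J\mid\text{history})\le\prod_{i\in J}8|E_i|/K_i.\tag{5}$$

*Losing a tree requires many finds.* Let $\Psi_o$ be the sum of $4^{j(i)}$ over the found passwords of tree $o$. Consider this tree just before it is declared lost. An internal node of height $j$ with no found password has $h_v=\lfloor\frac12\sum_uh_u\rfloor$, since this holds initially and the $h_u$ only decrease. So $\ell_v\ge\sum_u\ell_u-2^{j-1}$. An internal node with a found password has $\ell_v=0\ge\sum_u\ell_u-4^j$. A leaf has $\ell_v=1$ unless its password was found. Summing over the tree,

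$$\ell_{\rm root}\ge n-\sum_{j=1}^k4^{k-j}2^{j-1}-\Psi_o\ge n/2-\Psi_o .$$

Hence a lost tree has $\Psi_o>n/4$.

*A query tests few passwords.* Fix a history and the next query. Let $e^i$ be $e$ with bit $i$ set to $1$. Call a hidden password $i\ge i_0$ of the queried tree **pivotal** if $G(e^i)>G(e)$. This implies $F(e^i)>F(e)$. We claim that, given the history,

$$\sum_i64^{j(i)}\Pr(i\text{ is pivotal})\le36/D.\tag{6}$$

First consider $i_0$, held by a node $v$ of height $j$. If $j=0$, being pivotal requires $\theta_{i_0}\in E_{i_0}$, so its contribution is at most $8/D$.

Suppose that $j\ge1$ and $i_0$ is pivotal. A maximizing cover for $e^{i_0}$ must contain $v$, and $i_0$ must be the highest wrong password of $v$ in $e^{i_0}$. Since $i_0$ is hidden, $U_v(e^{i_0})\le\ell_v$. Any cover containing $v$ consists of $\mathrm{Cov}(v)$ and nodes that precede $v$, and the latter have $U=0$. Writing $\sigma=\sum_{u\in\mathrm{Cov}(v)\setminus\{v\}}U_u(e)$, we get

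$$\sigma+\sum_{u\text{ child of }v}U_u(e)\le F(e)<F(e^{i_0})\le\sigma+\ell_v\le\sigma+\sum_{u\text{ child of }v}\ell_u,$$

where the first inequality uses the cover of the first child of $v$. So the highest hidden password of some child is right. These passwords come after $i_0$ and have length $7j$. By (5), the contribution of $i_0$ is at most $64^j\cdot32D^{-7j}\le32/D$.

Now consider the hidden passwords after $i_0$, and let $Z$ be the random set of those that are right. For a set $X$ of hidden passwords after $i_0$ and a bit $y$, define $e^{X,y}$ as follows. Bit $i_0$ is $y$. The hidden passwords after $i_0$ are right if they lie in $X$, and wrong otherwise. All other bits take their actual values, which the history determines.

Fix a maximizing cover for $e^{X,y}$, and take the highest wrong password from each of its nodes that has one. Let $W(X,y)$ consist of those that are hidden and come after $i_0$. This set has at most four passwords of each height and is disjoint from $X$.

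Start with $X=\emptyset$, and add the first element of $Z\cap W(X,y)$ to $X$ for as long as there is one. Suppose $y=e_{i_0}$. At the end we have $e\le e^{X,y}$, and the chosen cover has the same sum under both vectors. So $F(e)=F(e^{X,y})$. For a hidden $i>i_0$ outside $X$ we have $e\le e^i\le e^{X,y}$, so $i$ is not pivotal.

For either fixed value of $y$, (5) bounds the probability that this process begins with $i_1,\dots,i_r$ by $\prod_l8D^{-b_{i_l}}$. Each $i_l$ has at most four possibilities per height given its predecessors. Therefore

$$\mathrm E\sum_{i\in X}64^{j(i)}\le\sum_{r\ge1}\alpha^r,\qquad\text{where }\alpha=\sum_{j\ge0}4\cdot64^j\cdot8D^{-7(j+1)}\le64D^{-7}\le1/D.$$

The sum is at most $2/D$. Adding over both values of $y$ gives $4/D$, which proves (6).

*A full query tests even fewer.* In a tree that is not lost, $h_{\rm root}\ge2^k/4$. The event $G(e)<m$ then requires the hidden root passwords numbered $2^k/8+1,\dots,2^k/4$ all to be right. For a full query, (5) gives

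$$\Pr(G(e)<m)\le\big(8D^{-7(k+1)-2^k}\big)^{2^k/8}\le8D^{-7(k+1)-m}.\tag{7}$$

No password is pivotal unless $G(e)<m$, and $\sum_i64^{j(i)}\le2\cdot128^k$ over one tree. So for a full query the left side of (6) is at most $D^{-1-m}$. This also holds in a lost tree, where nothing is hidden.

*Finds are paid for by tests.* Let $\theta_{-i}$ denote all secrets other than $\theta_i$. While $i$ is hidden, define

$$\Phi_i=\ln K_i-\mathrm H(\theta_i\mid\theta_{-i}),$$

with the entropy computed under the current posterior. Once $i$ is found or revealed, set $\Phi_i=0$. Then $\Phi_i\ge0$, and initially $\Phi_i=0$. For hidden $i$, we bound the expected change in $\Phi_i+1\{i\text{ found}\}$ at each step.

- An answer $Y$ increases it in expectation by $\mathrm I(\theta_i;Y\mid\theta_{-i})$. This is zero if $i$ lies in another tree or before $i_0$. Otherwise, since $e^i$ is a function of $\theta_{-i}$, it is at most $\mathrm E\,\mathrm{KL}(P_{G(e)}\|P_{G(e^i)})\le\kappa16^{j(i)}\Pr(i\text{ is pivotal})$. For a full query there is an extra factor $D^m$.
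- Announcing a function of $\theta_{-i}$ leaves it unchanged in expectation. Revealing $\theta_i$ cannot increase it.
- Suppose the helper announces whether $\theta_J=z$, where $i\in J$. Let $q'$ be the posterior probability that $\theta$ agrees with $z$ on $J\setminus\{i\}$. Minimality of $J$ gives $q'/q<K_i/8$. With $\mathrm h$ the binary entropy, the announcement has entropy given $\theta_{-i}$ at most
$$q'\,\mathrm h(q/q')\le q\,(1+\ln(q'/q))\le q\,(\ln K_i-1).$$
With probability $q$ the announcement is yes. Then $\Phi_i$, which would be $\ln K_i$, is reset to $0$, and $i$ is found. The expected change is at most $q(\ln K_i-1)-q\ln K_i+q=0$.

We multiply by $4^{j(i)}$ and sum over passwords and steps. By (6) and its version for full queries,

$$\mathrm E\sum_o\Psi_o\le36\kappa N/D.$$

A uniformly random tree is therefore lost with probability at most $144\kappa N/(Dnd)\le0.12$. If it is not lost, (7) gives $\Pr(G(e)<m)<0.01$. The total is below $1/7$. $\square$

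The helper adapts the density-restoring technique of communication complexity [5]. We keep a separate potential for each secret, in the manner of Assouad's method. This lets us charge a password for the progress it certifies, which can be far larger than its length.

### 3.3 Proof of Theorem 1

*Parameters.* In case (a), let $\beta=1+\lceil\log_AC\rceil$ and $D=AC$. In case (b), let $\beta=1$ and $D=A$. In both cases $A^\beta\ge D$.

Let $n$ be the largest power of $4$ not exceeding $T/(60\beta)$. The hypotheses give $n\ge64$ and $n>T/(240\beta)$. In case (b) they also give $C^2\le D^m$.

We assign $\beta b_i$ consecutive time steps to password $i$, in order, filling times $1,\dots,L$. By (3), $L\le T/2-2$. For each observation $o$ and each time $1\le t\le L$, draw a **correct action** independently and uniformly. Fix a rational $\Delta\in[45\varepsilon,50\varepsilon]$, and put

$$\gamma=\Delta/m,\qquad r_e=\frac{1-\gamma G(e)}{T}\in\Big[\frac1{2T},\frac1T\Big].$$

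*States.* The states are $s_0$, an absorbing goal $s_+$, and triples $(t,o,x)$ with $1\le t\le T-1$, observation $o\in[d]$ and label $x$. The goal has reward $1$, and all other states have reward $0$. The states $s_0$ and $s_+$ have observation $1$.

For each $(t,o)$, we partition the labels uniformly at random into classes, as in the rich-observation lower bounds of [12, 8]. There is one class for each error vector, together with a class of **decoys**. The sizes depend on a large integer $B$:

- For $t\le L+1$, class $0$ has $B^2$ labels and each class $e\ne0$ has $B$. Let $M$ be their total.
- For $t>L+1$, class $e$ has $(1-r_e)^{t-L-1}$ times its size at time $L+1$.
- There are $(C-1)M$ decoys for $t\le L$, and none later.

We let $B\to\infty$ through values that make all sizes integers, with the other parameters fixed.

*Transitions.* From $s_0$, every action leads to a uniformly random non-decoy state of layer $1$. A transition "to class $e$" from $(t,o,x)$ leads to a uniformly random state of that class at $(t+1,o)$.

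At a time belonging to password $i$, the correct action leads from class $e$ to class $e$. Any other action leads to class $e^i$. A decoy has the same outgoing transitions as class $\hat e$. In case (a), $\hat e$ has only the current password wrong. In case (b), it has every password wrong.

For $L<t<T-1$, every action leads from class $e$ to the goal with probability $r_e$, and otherwise to class $e$. States in the last layer are absorbing.

*Admissibility.* Let $\pi_{\rm ref}\in\Pi_d^T$ play the correct actions. It is optimal because $G$ is monotone. A continuation drawn from $\Pi_d$ acts on $(t,o)$ alone, so monotonicity also makes the correct action greedy against every such continuation. Hence $\Pi_d$ is complete.

By induction, $\mu_{\pi_{\rm ref},t}$ gives mass $1/(dM)$ to every non-decoy state of layer $t\ge1$, and the remainder to the goal. Let $\mu_t$ be uniform on layer $t$ for $1\le t\le L$, and equal to $\mu_{\pi_{\rm ref},t}$ at other times. Then $\mu_{\pi_{\rm ref},t}\le C\mu_t$. Also, $\mu$ depends on neither the partitions nor the correct actions.

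*Labels carry no information.* Consider $N$ calls or rollouts, followed by one run of the output policy. The number of states met is bounded independently of $B$. Every class $e$ has size $\Omega(B)$, while the classes $e\neq0$ hold an $O(1/B)$ fraction of the labels. Given the classes of the states met so far, the partition of the remaining labels is uniform. So, up to $o(1)$ in total variation, uniformly over algorithms, the interaction follows two rules.

1. Each triple returned by a reset or by a transition to the next layer has a label that is uniform among those not yet met.
2. A new triple that is named by the algorithm, or returned by a reset, is a decoy independently with probability $1-1/C$ if $t\le L$. Otherwise it is in class $0$.

Under these rules, only transitions after time $L$ depend visibly on the correct actions. We now check that a player of the guessing game can simulate them.

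*Case (a).* The secret $\theta_i$ consists of the correct actions of password $i$, together with $N$ independent uniform elements of $[C]$. The $l$-th element determines the class of the $l$-th new state that the algorithm names within this password's times and observation. That state is in class $0$ if the element is $1$, and is a decoy otherwise.

Every triple met descends, by known actions, either from $s_0$ or from a new state named by the algorithm. In the first case, a call to it after time $L$ is a full query. In the second case, if the ancestor lies after time $L$, the class is $0$ and no query is needed. Otherwise let $i_0$ be the password of the ancestor's time. Bit $i_0$ is zero only if the ancestor is not a decoy and the remaining actions of $i_0$ were correct. This has prior probability at most $1/(AC)=1/D$. Each later password is right with prior probability $A^{-\beta b_i}\le D^{-b_i}$. So the call is a legal query.

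Its answer is Bernoulli with mean $r_e$. The divergence between Bernoulli distributions with means $r$ and $r'$ is at most $(r-r')^2/(r'(1-r'))$, so (4) holds with $\kappa=4\gamma^2/T$. Lemma 1 applies for

$$N\le\frac{CAd\,nm^2T}{4800\Delta^2},$$

which covers the budget in (a) for small enough $c$.

*Case (b).* Now $\theta_i$ consists of the correct actions only. A rollout that starts after time $L$ needs no query. Any other rollout is one query, whose answer is the time at which the goal is reached, or "never."

Let $\nu_u$ be the law of this answer when $G=u$. It is a truncated geometric distribution with rate $(1-\gamma u)/T$. For every outcome $y$,

$$|\ln(\nu_u(y)/\nu_{u'}(y))|\le4\gamma|u-u'|\le2.$$

Allowing for decoys, the answer has law $P_u=(1-\rho)\nu_m+\rho\nu_u$. Here $\rho=1/C$, except that $\rho=1$ for rollouts from $s_0$, which are full queries. Pointwise, $P_{u'}\ge\mathrm e^{-2}\nu_{u'}$ and $|P_u-P_{u'}|\le4\mathrm e^2\rho\gamma|u-u'|\,\nu_{u'}$. Hence

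$$\mathrm{KL}(P_u\|P_{u'})\le\chi^2(P_u\|P_{u'})\le16\mathrm e^6\rho^2\gamma^2(u-u')^2.$$

Since $C^2\le D^m$, we may take $\kappa=16\mathrm e^6\gamma^2/C^2$. Lemma 1 applies for $N$ up to a constant times $C^2Ad\,nm^2/\Delta^2$, which covers the budget in (b).

*The loss in value.* Reaching time $L+1$ in a class with rate $r$ is worth

$$f(r)=\frac1T\sum_{l=0}^{T-L-2}\big(1-(1-r)^l\big).$$

For $r\le1/T$ we have $f'(r)\ge T/(8\mathrm e)\ge T/22$. So a class with $G=m$ is worth at least $\Delta/22$ less than class $0$. Also, $V_{\pi_{\rm ref}}=f(1/T)-o(1)$.

Let $\xi$ be the probability that the output policy, run in the true MDP, reaches time $L+1$ with $G<m$. This run is a full query to a uniformly random tree. Lemma 1 therefore gives $\mathrm E\xi\le1/7+o(1)\le1/6$. With probability at least $2/3$ we have $\xi<1/2$, and then

$$V_{\pi_{\rm ref}}-V_\pi\ge\Delta/44-o(1)>\varepsilon$$

for large $B$. This probability is an average over the random MDP, so the same bound holds for some fixed MDP. $\square$

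The theorem concerns guarantees that are independent of the number of states, which is the kind that PSDP offers. Its MDPs are very large, and it does not rule out better bounds for small ones.

## 4 Instantiations

We now give the matching upper bounds and apply them to policy classes studied in [2].

### 4.1 Discrete observation POMDPs

The first bound combines (2) with a standard bandit algorithm. It is a version without logarithms of the sample bounds in [2, 6].

**Proposition 1 (PSDP is optimal)** *On every $C$-admissible problem with class $\Pi_d$, PSDP can be implemented with $O(C^2AdT^3/\varepsilon^2)$ rollouts so that $V_\pi\ge V_{\pi_{\rm ref}}-\varepsilon$ with probability at least $2/3$.*

**Proof.** For $A$ arms with i.i.d. rewards in $[0,1]$, the algorithm MOSS [1], run with the doubling trick, has expected regret $O(\sqrt{Al})$ after any number $l$ of rounds. At step $t$, make $N_0$ rollouts from $\mu_t$. Choose the first action of each using a separate copy of MOSS for each observation, and then follow $\pi_{t+1},\dots,\pi_{T-1}$. By Cauchy–Schwarz, the total expected regret is $O(\sqrt{AdN_0})$.

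Let $\pi_t$ consist of the actions that the copies would have chosen at a uniformly random round. Then $\mathrm E\varepsilon_t=O(\sqrt{Ad/N_0})$. By (2) and Markov's inequality, $N_0=O(C^2AdT^2/\varepsilon^2)$ suffices. $\square$

This matches Theorem 1(b). For $C=1$ it uses $O(AdT^4/\varepsilon^2)$ calls, matching Theorem 1(a).

The implementation looks only at observations and rewards, whereas the lower bound allows the learner to see the states. So the same rates are optimal for finding memoryless policies in a POMDP with $d$ observations.

### 4.2 Action-value estimation with a generative model

A generative model lets us estimate action values at individual states, as in classification-based policy iteration [9]. Doing so at several accuracies removes one factor of $C$.

**Proposition 2 (Linear dependence on coverage)** *On every $C$-admissible problem with a finite, complete class $\Pi$, $\tilde O(CAT^4\ln(2|\Pi|)/\varepsilon^2)$ generative model calls suffice to obtain $V_\pi\ge V_{\pi_{\rm ref}}-\varepsilon$ with probability at least $2/3$.*

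**Proof.** Let $l=\lceil\log_2(2T/\varepsilon)\rceil$ and $\Lambda=\ln(6Tl|\Pi|)$. We work backwards in $t$, writing $g(s,a)=\max_{a'}Q_t(s,a')-Q_t(s,a)$.

For each $u\in\{2^{-1},\dots,2^{-l}\}$, draw $n_u=\lceil2ClT\Lambda u/\varepsilon\rceil$ states from $\mu_t$. At each, estimate every action value to within $u/4$. By Hoeffding's inequality, $\tilde O(1/u^2)$ simulated trajectories per estimate make all the estimates, at all steps, accurate with probability at least $5/6$.

Choose $\pi_t\in\Pi$ whose estimated gap is at most $u/2$ on every state drawn for $u$, for all $u$. If the estimates are accurate, the greedy member of $\Pi$ qualifies, and the chosen policy has true gap at most $u$ on those states.

A fixed policy whose gap exceeds $u$ with $\mu_t$-probability above $\Lambda/n_u$ has gap at most $u$ on all $n_u$ states with probability at most $\mathrm e^{-\Lambda}$. So, outside a further event of probability $1/6$,

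$$\Pr_{s\sim\mu_{\pi_{\rm ref},t}}\big(g(s,\pi_t(s))>u\big)\le\frac{C\Lambda}{n_u}\le\frac{\varepsilon}{2lTu}$$

for all $t$ and $u$. Since $g\le2^{-l}+\sum_uu\,1\{g>u\}$, every term of (1) is at most $\varepsilon/T$. The number of calls is $\tilde O(AT^2\sum_un_u/u^2)$, which is the stated bound. $\square$

For $\Pi_d$ we have $\ln|\Pi_d|=d\ln A$, so this matches Theorem 1(a) up to logarithms. It also shows that the restriction to rollouts in Theorem 1(b) is necessary.

### 4.3 Linear policy MDPs

Let $A=2$, and let the feature vector $\phi(s)\in\mathbb R^d$ be the unit vector indexed by $o(s)$. The linear threshold policies in these features are exactly $\Pi_d$. By Theorem 1, searching over $d$-dimensional linear policies with an exact base distribution takes $\Omega(dT^4/\varepsilon^2)$ calls in the worst case.

Conversely, consider any features, or any two-action class of VC dimension $d$. At each step, draw $N_0$ states from $\mu_t$, simulate one trajectory per action from each, and maximize the empirical return exactly. The Rademacher complexity of such a class is $O(\sqrt{d/N_0})$ [3], so symmetrization and contraction give $\mathrm E\varepsilon_t=O(\sqrt{d/N_0})$. By (2), $O(dT^4/\varepsilon^2)$ calls suffice.

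This procedure is the weighted classification step of [2, Algorithm 2], with a single Monte Carlo sample per action. For an exact base distribution, its worst-case sample complexity can be improved by at most a constant factor.
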